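# Linear Problems Are the Worst Case for Splitting with Inertia and Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting methods with prescribed coefficients for finding a zero of a sum of monotone operators. The operators are activated through forward steps, resolvents, or warped resolvents with variable nonlinear kernels. We prove that every such method admits a correction, made of inertial and momentum terms, that keeps its step-sizes and its number of steps. The worst-case error of the corrected method over all nonlinear problems is arbitrarily close to that of the original method over finite-dimensional linear problems. For constant parameters, the correction can be taken stationary with finite memory, and the attainable linear rate is a spectral radius. For resolvent-type methods, uniform boundedness on linear problems yields an $O(1/n)$ residual on nonlinear ones. We apply these results to the nonlinear forward-backward algorithm with momentum. A single scalar inequality describes, up to its boundary, the parameters that are admissible after correction, for any number of inertial terms. We also obtain an explicit variant whose inertial parameter tends to one on the entire range of step-sizes.

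## 1. Introduction

Convex programs, variational inequalities, equilibrium problems and image restoration models can all be written as monotone inclusions [BC]. The nonlinear forward-backward algorithm with momentum (NFBM) of [MBG] solves such inclusions by means of a warped resolvent whose kernel may change at each iteration. It contains forward-backward, forward-half-reflected-backward (FHRB) [MT], and several primal-dual methods.

Roldán and Vega [RV] added inertia and relaxation to NFBM, allowing a separate inertial point for each operator; see also [MRV]. Their conditions force the inertia to vanish as the step-size approaches its limit, although their experiments converge well outside these conditions. They ask for large step-sizes that leave the inertial parameter unrestricted.

Behind this lies a general question. On linear problems, a choice of parameters can be tested by computing eigenvalues. On nonlinear problems one needs a Lyapunov function, found by hand or by semidefinite programming [RTBG, UBTG], and a method that passes the linear test may cycle [GDT]. *How much of the performance of a splitting method on linear problems can be guaranteed on nonlinear ones?*

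For a single operator there are classical precedents. A-stable multistep and Runge–Kutta methods have nonlinearly stable counterparts with the same linear behavior [Da, HT]. Halpern's iteration reduces to Cesàro averaging for linear maps [Wi], and its optimality is shown on affine examples [PR]. Anchored methods have been developed for particular splittings in [CZ, JY, LSWZZ], and evaluation at running averages is used in [Cu]. In smooth strongly convex minimization, by contrast, the optimal rate for quadratics cannot be attained on the whole class [DT].

The main contribution of this work is to show that, in monotone operator splitting, all of the linear performance can be guaranteed. This holds for any number of operators and any order of activation.

- Theorem 4.2 transfers every quadratic error bound from linear to nonlinear problems, with an arbitrarily small loss.
- Theorem 4.5 does the same for linear rates, using constant coefficients and finite memory.
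- Theorem 4.7 turns uniform boundedness on linear problems into an $O(1/n)$ residual on nonlinear ones.
- Theorems 5.1 and 5.2 treat NFBM. The second answers the question of [RV].

Our proofs use semidefinite descriptions of linear operators, as in [BHG], and multipliers analogous to the scalings of robust control [Do, BFKT]. In control, time-varying uncertainty admits only constant scalings [Sh], because the system is given. The observation made here is that an algorithm can *execute* a dynamic scaling. A triangular factor of the multiplier becomes an inertial step before the operator and a momentum term after it.

Section 2 introduces the problem and the correction, and Section 3 collects preliminaries. Section 4 proves the general results. Section 5 is devoted to NFBM, and Section 6 concludes.

## 2. Problem Statement and Proposed Algorithm

Fix $m\geq1$. For $i\in\{1,\dots,m\}$, fix $\zeta_i\in[0,1[$ and $\sigma_i,\mu_i\geq0$ with $4\sigma_i\mu_i<1$, and set
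$$
q_i(p,a)=\langle p,a\rangle-\sigma_i\|p\|^2-\mu_i\|a\|^2,\qquad q_i'(e,u)=\zeta_i^2\|e\|^2-\|u\|^2 .
$$

**Problem 2.1.** Let $\mathcal H$ be a real Hilbert space and let $A_1,\dots,A_m$ be maximally monotone operators on $\mathcal H$ such that $q_i(g-g')\geq0$ for all $g,g'\in\operatorname{gra}A_i$. The problem is to
$$
\text{find }x\in\mathcal H\text{ such that }0\in A_1x+\dots+A_mx,
$$
assuming that such a point exists.

This covers monotone, strongly monotone and cocoercive operators. Let $\Omega$ be the space of tuples $\omega=(x,v_1,\dots,v_m)$ with $\sum_iv_i=0$, and write $\omega^i=(x,v_i)$. We call $\omega$ a *solution* if $\omega^i\in\operatorname{gra}A_i$ for every $i$.

A *step* on $A_i$ uses a step-size $\gamma$ and a $\zeta_i$-Lipschitz map $T\colon\mathcal H\to\mathcal H$. It receives $(r,y)\in\mathcal H^2$ and returns the triple $(p,a,u)$ such that
$$
a\in A_ip,\qquad u=Tp-Ty,\qquad p+\gamma a+u=r. \tag{2.1}
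$$
We require $\gamma>0$, or else $\gamma=0$ and $\mu_i>0$. The triple exists and is unique because $\mathrm{Id}+T$ is continuous and strongly monotone.

For $T=0$, (2.1) is a resolvent or a forward evaluation. For $\gamma M=\mathrm{Id}+T$, it is the warped step $p=(M+A_i)^{-1}(My+(r-y)/\gamma)$. The metric $S$ of [MBG, RV] is covered by using $\langle S\cdot,\cdot\rangle$ as the inner product and composing the operators with $S^{-1}$.

**Definition 2.2.** A *scheme* maps a state $\xi\in\mathcal H^d$ to a state $\xi^+\in\mathcal H^d$ through $N$ steps. Step $k$ acts on a prescribed $A_{i_k}$ with a prescribed step-size $\gamma_k$. Its inputs $r_k,y_k$, and the entries of $\xi^+$, are prescribed real linear combinations of the entries of $\xi$ and of the earlier triples.

We require that solutions be stationary. That is, there is a linear map $\omega\mapsto\xi(\omega)$ with real coefficients such that, for every $\omega\in\Omega$, the state $\xi(\omega)$ and the triples $(x,v_{i_k},0)$ give
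$$
r_k=x+\gamma_kv_{i_k},\qquad y_k=x,\qquad \xi^+=\xi(\omega).
$$

An iteration of either algorithm of [RV] is a scheme, with state $(x_n,x_{n-1},u_n)$ and $\xi(\omega)=(x,x,0)$. So is any finite number of iterations, even with varying parameters or scheduled restarts.

An *instance* consists of the data of Problem 2.1, a solution $\omega$, and an arbitrary admissible map $T$ for each step. It is *linear* if $\dim\mathcal H<\infty$, the graphs are linear subspaces, $\omega=0$, and all steps on the same operator use the same linear $T$. In that case $\xi^+=\Phi\xi$ for a linear map $\Phi$.

**Example 2.3.** For linear $1$-cocoercive $C$, the recurrence
$$
x_{n+1}=x_n-\tfrac32\Big(3C\big(\tfrac{x_n+2x_{n-1}}3\big)-2Cx_{n-1}\Big)
$$
is the convergent iteration $x_{n+1}=x_n-\frac32Cx_n$. For the $1$-cocoercive map $Cx=x-\max\{-1,\min\{1,x\}\}$ on $\mathbb R$, it has the orbit $x_n=3(-1)^n$.

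Linear behavior therefore does not transfer unless the scheme is modified. A *correction* is a pair $(D,E)$ of real lower triangular matrices, indexed by the steps, such that
$$
D_{kl}=E_{kl}=0\ \text{ if } i_k\neq i_l,\qquad D_{kk}=E_{kk}\neq0,\qquad \textstyle\sum_lD_{kl}=1 .
$$

**Algorithm 2.4.** Given a scheme, a correction and a state $\xi$, perform the following for $k=1,2,\dots$

1. Compute $(\tilde r_k,\tilde y_k)$ by the formulas of the scheme, using $\xi$ and the triples $(\tilde p_l,\tilde a_l,\tilde u_l)_{l<k}$.
2. Set $(\bar p,\bar a)=\sum_{l<k}D_{kl}(\tilde p_l,\tilde a_l)$ and $(\bar e,\bar u)=\sum_{l<k}E_{kl}(\tilde p_l-\tilde y_l,\tilde u_l)$.
3. Obtain $(p_k,a_k,u_k)$ from the step on $A_{i_k}$ with step-size $\gamma_k$ and inputs
$$
r_k=D_{kk}\tilde r_k+\bar p+\gamma_k\bar a+\bar u,\qquad y_k=D_{kk}\tilde y_k+\bar p-\bar e .
$$
4. Set $(\tilde p_k,\tilde a_k,\tilde u_k)=(p_k-\bar p,\ a_k-\bar a,\ u_k-\bar u)/D_{kk}$.

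The state $\xi^+$ is computed from $\xi$ and the triples with tildes.

Write $g_k=(p_k,a_k)$ and $h_k=(p_k-y_k,u_k)$, and likewise with tildes. By substitution,
$$
\tilde p_k+\gamma_k\tilde a_k+\tilde u_k=\tilde r_k,\qquad g_k=\sum_{l\le k}D_{kl}\tilde g_l,\qquad h_k=\sum_{l\le k}E_{kl}\tilde h_l. \tag{2.2}
$$

**Remark 2.5.** The corrected method is again a scheme, with the same operators and step-sizes in the same order. On a linear instance, (2.2) shows inductively that the triples with tildes satisfy (2.1) with inputs $(\tilde r_k,\tilde y_k)$. They are therefore the triples of the original scheme, and $\xi^+$ is unchanged.

## 3. Notation and Preliminaries

The letter $c$ denotes constants that do not depend on the instance. For background on monotone operators, see [BC].

A *formal run* of a scheme is a state $\xi$ together with triples satisfying only the equations $p_k+\gamma_ka_k+u_k=r_k$. It is parametrized linearly by the $d+2N$ free vectors $\xi,(a_k,u_k)_k$. By (2.2), the triples with tildes form a formal run. So does the stationary run of any $\omega\in\Omega$. Their difference is a formal run, which we call the *deviation from $\omega$*.

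Let $\mathbf g^i=(g_k)_{i_k=i}$ and $\mathbf h^i=(h_k)_{i_k=i}$. For a quadratic form $q$ with polar form $q(\cdot\,;\cdot)$ and a symmetric matrix $W$, set
$$
q[W,\mathbf g]=\sum_{k,l}W_{kl}\,q(g_k;g_l).
$$
Then $q[U^\top U,\mathbf g]=\sum_kq((U\mathbf g)_k)$.

**Lemma 3.1.** *In every instance, a step on $A_i$ satisfies*
$$
\|p-x\|+\|a-v_i\|+\|u\|\le c\,(\|r-x-\gamma v_i\|+\|y-x\|).
$$
*Hence all vectors of the deviation of a scheme have norm at most $c\|\xi-\xi(\omega)\|$.*

*Proof.* Monotonicity gives $\|p-x\|\le\|r-x-\gamma v_i\|+\|u\|$, and $\|u\|\le\zeta_i(\|p-x\|+\|y-x\|)$. Since $\zeta_i<1$, this bounds $p-x$ and $u$. The bound on $a-v_i$ follows from (2.1) if $\gamma>0$, and from cocoercivity otherwise. The last assertion follows by induction on the steps. ∎

**Lemma 3.2.** *Consider finitely many formal runs in a finite-dimensional space. Suppose that, for every $i$, $q_i\geq0$ on the span of all their $g_k$ with $i_k=i$, and $q_i'\geq0$ on the span of all their $h_k$ with $i_k=i$. Then they are runs of one linear instance.*

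*Proof.* Since $4\sigma_i\mu_i<1$, an invertible $2\times2$ change of variables $(p,a)\mapsto(s,t)$ gives $q_i=\|s\|^2-\|t\|^2$. In these variables the first span is the graph of a linear nonexpansive map defined on a subspace. Extend this map by zero on the orthogonal complement.

We obtain a subspace of $\mathcal H^2$ of dimension $\dim\mathcal H$ on which $q_i\geq0$. It is monotone, so $(p,a)\mapsto p+a$ is injective on it, and hence onto $\mathcal H$. By Minty's theorem it is maximally monotone.

Similarly, the second span is the graph of a linear map of norm at most $\zeta_i$ on a subspace, and the same extension gives $T$. ∎

**Lemma 3.3.** *Let $\lambda_k>0$, $\tau_k=\sum_{l\le k}\lambda_l$, and $\bar f_k=\tau_k^{-1}\sum_{l\le k}\lambda_lf_l$. For every quadratic form $q$ and every $f$,*
$$
\sum_{k=1}^n\lambda_k\,q(f_k-f)=\tau_n\,q(\bar f_n-f)+\sum_{k=2}^n\frac{\tau_k\tau_{k-1}}{\lambda_k}\,q(\bar f_k-\bar f_{k-1}).
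$$

*Proof.* Sum the identities
$$
\tau_{k-1}q(\bar f_{k-1}-f)+\lambda_kq(f_k-f)=\tau_kq(\bar f_k-f)+\tfrac{\tau_{k-1}\lambda_k}{\tau_k}q(f_k-\bar f_{k-1})
$$
over $k\geq2$, and use $f_k-\bar f_{k-1}=\frac{\tau_k}{\lambda_k}(\bar f_k-\bar f_{k-1})$. ∎

We also use the matrix Fejér–Riesz theorem [DR]. If a matrix Laurent polynomial of degree at most $\ell$ is positive definite on $|w|=1$, then it equals $U(w)^*U(w)$ there, where $U(w)=\sum_{j=0}^\ell U_jw^j$ is invertible for $|w|\le1$. The factor is unique once $U_0$ is required to be lower triangular with positive diagonal. By uniqueness, it is real if the given polynomial has real coefficients.

## 4. Splitting with Inertial and Momentum Correction

We first treat a finite number of steps. We then derive linear rates and residual bounds.

### 4.1. Worst-case error of Algorithm 2.4

A *criterion* $Q$ is a prescribed linear combination of inner products of the vectors of a formal run. The main example is $Q=\|\xi^+\|^2$, whose value on the deviation is $\|\xi^+-\xi(\omega)\|^2$.

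**Proposition 4.1.** *Suppose that $Q\le\kappa_0\|\xi\|^2$ on all runs of linear instances, and let $\kappa>\kappa_0$. Then there are positive definite matrices $W_i,W_i'$ such that every formal run, in every Hilbert space, satisfies*
$$
Q+\sum_{i=1}^m\big(q_i[W_i,\mathbf g^i]+q_i'[W_i',\mathbf h^i]\big)\le\kappa\|\xi\|^2. \tag{4.1}
$$
*The inequality persists under sufficiently small symmetric perturbations of these matrices.*

*Proof.* The number $Q-\kappa\|\xi\|^2$ and the matrices $(q_i(g_k;g_l))_{i_k=i_l=i}$ and $(q_i'(h_k;h_l))_{i_k=i_l=i}$ depend linearly on the Gram matrix $G$ of the free vectors. Denote this tuple by $\mathcal L(G)$. Let $\mathcal G$ be the compact convex set of positive semidefinite matrices of trace one. Let $\mathcal K$ be the product of $\mathbb R_+$ and the $2m$ positive semidefinite cones.

Suppose that $\mathcal L(G)\in\mathcal K$ for some $G\in\mathcal G$. Realize $G$ by vectors of $\mathbb R^{d+2N}$. By Lemma 3.2, they form a run of a linear instance. Since $G\neq0$, Lemma 3.1 gives $\xi\ne0$. Thus $Q\le\kappa_0\|\xi\|^2<\kappa\|\xi\|^2$, which contradicts $\mathcal L(G)\in\mathcal K$.

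Hence $\mathcal L(\mathcal G)$ can be strictly separated from the self-dual cone $\mathcal K$. There is $\Lambda=(t,(W_i,W_i')_i)\in\mathcal K$ such that $\langle\Lambda,\mathcal L(G)\rangle<0$ for all $G\in\mathcal G$. By compactness this condition is open in $\Lambda$, so we may take $\Lambda$ in the interior of $\mathcal K$. Dividing by $t$ and using homogeneity gives both assertions. ∎

The following theorem is our main result.

**Theorem 4.2.** *Suppose that a scheme satisfies $Q\le\kappa_0\|\xi\|^2$ on all linear instances, and let $\kappa>\kappa_0$. Then there is a correction such that, on every instance and from every state, the deviation of Algorithm 2.4 satisfies*
$$
Q\le\kappa\,\|\xi-\xi(\omega)\|^2 .
$$

*Proof.* Take the matrices of Proposition 4.1. Cholesky factorization in reversed order gives $W_i=U_i^\top U_i$ and $W_i'=U_i'^\top U_i'$, where $U_i$ and $U_i'$ are lower triangular with positive diagonals. Replacing $U_i$ by $U_i+\varepsilon I$ for a suitable small $\varepsilon>0$, we may assume that all its row sums $s_k$ are nonzero. For $i_k=i_l=i$, define
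$$
D_{kl}=(U_i)_{kl}/s_k,\qquad s_k'=(U_i')_{kk}/D_{kk},\qquad E_{kl}=(U_i')_{kl}/s_k' .
$$
This is a correction. Since the rows of $D$ sum to one, (2.2) gives
$$
q_i[W_i,\tilde{\mathbf g}^i-\omega^i]=\sum_{i_k=i}s_k^2\,q_i(g_k-\omega^i),\qquad
q_i'[W_i',\tilde{\mathbf h}^i]=\sum_{i_k=i}s_k'^2\,q_i'(h_k).
$$
The first sum is nonnegative because $g_k$ and $\omega^i$ lie in $\operatorname{gra}A_i$. The second is nonnegative because $\|u_k\|\le\zeta_i\|p_k-y_k\|$. Apply (4.1) to the deviation. ∎

**Remark 4.3.**

1. By Remark 2.5, no correction improves on the best linear constant. Thus the infimum over corrections of the nonlinear worst case *equals* the linear worst case.
2. In particular, for any budget of steps on each operator, the infimum over all schemes of the worst-case ratio $\|\xi^+-\xi(\omega)\|/\|\xi-\xi(\omega)\|$ is the same for linear and for nonlinear instances.
3. The correction is independent of the instance. It is obtained from a strictly feasible linear matrix inequality and Cholesky factorizations.

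### 4.2. Constant parameters

We now repeat one scheme indefinitely, and denote by $\xi_n$ the state after $n$ iterations. Let $\rho_{\rm lin}$ be the supremum of the spectral radius of $\Phi$ over all linear instances. It is finite by Lemma 3.1.

A correction of the infinite sequence of steps is *stationary with memory $\ell$* if it leaves the first $\ell$ iterations unchanged, and afterwards uses only the current and the $\ell$ preceding iterations, with coefficients independent of $n$.

**Proposition 4.4.** *For every $\rho>\rho_{\rm lin}$ there is $c$ such that $\|\Phi^n\|\le c\rho^n$ for all $n$ and all linear instances.*

*Proof.* By Cauchy's formula, it suffices to bound $\|(\lambda-\Phi)^{-1}\|$ uniformly over $|\lambda|=\rho$ and over the instances. If this fails, there are instances $\Phi_j$, numbers $\lambda_j\to\lambda$ of modulus $\rho$, and complex unit vectors $\eta_j$ with $\|\Phi_j\eta_j-\lambda_j\eta_j\|\to0$.

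The runs starting from $\operatorname{Re}\eta_j$ and $\operatorname{Im}\eta_j$ have $2(d+2N)$ free vectors, which are bounded by Lemma 3.1. Move them isometrically into $\mathbb R^{2(d+2N)}$ and pass to a convergent subsequence. The two limiting formal runs satisfy the hypothesis of Lemma 3.2. They give a linear instance with eigenvalue $\lambda$, contradicting $\rho>\rho_{\rm lin}$. ∎

**Theorem 4.5.** *For every $\rho>\rho_{\rm lin}$ there are a stationary correction with finite memory and a constant $c$ such that, on every instance,*
$$
(\forall n\in\mathbb N)\qquad\|\xi_n-\xi(\omega)\|\le c\,\rho^n\|\xi_0-\xi(\omega)\| .
$$
*No correction achieves this with $\rho<\rho_{\rm lin}$.*

*Proof.* The last assertion follows from Remark 2.5.

*An inequality on windows.* By Proposition 4.4, applied with a rate in $]\rho_{\rm lin},\rho[$, there is $\ell$ such that $\sup\|\Phi^{\ell+1}\|<\rho^{\ell+1}$. Apply Proposition 4.1 to $\ell+1$ iterations, with $Q=\|\xi^+\|^2$.

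Let $q$ range over the $2m$ forms $q_i,q_i'$. Denote by $\mathbf f_n^q$ the corresponding list $\tilde{\mathbf g}^i-\omega^i$ or $\tilde{\mathbf h}^i$ of iteration $n$, multiplied by $\rho^{-n}$. Put $\hat\xi_n=\rho^{-n}(\xi_n-\xi(\omega))$. After rescaling, we obtain $\vartheta<1$ and positive definite matrices $W_q$ such that, for any correction and every $j\geq0$,
$$
\|\hat\xi_{j+\ell+1}\|^2+\sum_qq\big[W_q,(\mathbf f^q_j,\dots,\mathbf f^q_{j+\ell})\big]\le\vartheta\|\hat\xi_j\|^2. \tag{4.2}
$$

*The correction.* Fix $q$ and let $W^{st}$, $0\le s,t\le\ell$, be the blocks of $W_q$. The Laurent polynomial $\sum_{s,t}w^{s-t}W^{st}$ is positive definite on the unit circle. Let $U$ be its Fejér–Riesz factor, and set
$$
V=[U_\ell\ \cdots\ U_0],\qquad X=W_q-V^\top V .
$$
The blocks along each block diagonal of $X$ sum to zero.

Replace $U_0$ by $U_0+\varepsilon I$, and change $W_q$ so that $X$ stays the same. For a suitable small $\varepsilon>0$, this preserves (4.2) and the invertibility of $U$ on the closed disc, and makes all row sums of $U(\rho)$ nonzero.

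For $n\geq\ell$, define the rows of $D$ (if $q=q_i$) or of $E$ (if $q=q_i'$) by placing the block $\rho^tU_t$ at iteration $n-t$, for $0\le t\le\ell$. Normalize the rows as in Theorem 4.2. By (2.2), each entry of $\sum_tU_t\mathbf f^q_{n-t}$ is then a multiple of some $g_k-\omega^i$ or $h_k$. Hence
$$
q\big[V^\top V,(\mathbf f^q_j,\dots,\mathbf f^q_{j+\ell})\big]\geq0\qquad(j\geq0). \tag{4.3}
$$

*A summable continuation.* Fix $J\geq\ell$. From iteration $J$ on, perform the steps with $T=0$ and with the operators $p\mapsto v_i+2\sigma_i(p-x)$. This does not change $\xi_0,\dots,\xi_J$. It preserves (4.3), since $q_i(e,2\sigma_ie)\geq0$ for all $e$.

Consider the defects $\tilde a_k-v_i-2\sigma_i(\tilde p_k-x)$ and $\tilde u_k$ of iteration $n$, multiplied by $\rho^{-n}$. For $n\geq J$ they satisfy recurrences of the form $\sum_tU_t\delta_{n-t}=0$. They decay geometrically, because each $U$ is invertible on the closed disc.

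The deviation in one iteration is a linear function of the state deviation and the defects. When the defects vanish, the state evolves by the matrix of the linear instance $A_i=2\sigma_i\mathrm{Id}$, $T=0$, whose spectral radius is less than $\rho$. Therefore $(\hat\xi_n)$ and all $(\mathbf f_n^q)$ are square summable.

*Summation.* Sum (4.2) over $j\geq0$ and use (4.3). Since the block diagonals of $X$ sum to zero, the terms containing $X$ cancel, except for a fixed quadratic form in $\mathbf f^q_0,\dots,\mathbf f^q_{\ell-1}$. These vectors and $\hat\xi_0,\dots,\hat\xi_\ell$ come from uncorrected iterations. Lemma 3.1 thus gives
$$
(1-\vartheta)\sum_{j\geq0}\|\hat\xi_j\|^2\le c\,\|\hat\xi_0\|^2,
$$
with $c$ independent of $J$. As $J$ is arbitrary, the result follows. ∎

### 4.3. Residual bounds

Without strong monotonicity, one seeks graph points with a small residual. The points $\tilde g_k$ need not lie in the graphs, so we use a different factorization of the multipliers.

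**Assumption 4.6.** All $\sigma_i$ and $\mu_i$ are zero. The scheme has a designated step $k_i$ on each $A_i$. On linear instances, $\sum_ia_{k_i}$ and the differences $p_{k_i}-p_{k_1}$ are fixed linear combinations of the entries of $\xi^+-\xi$.

The last condition says that the fixed-point residual controls the residual of the inclusion. It holds, for example, for the Douglas–Rachford and forward-backward-forward methods, and for NFBM without cocoercive term.

**Theorem 4.7.** *Under Assumption 4.6, suppose that $\|\Phi^n\|$ is bounded uniformly over $n$ and over linear instances. Then there is $c$ with the following property. For every $n\geq1$, there is a correction of $n+1$ iterations such that, on every instance, the last computed points $(p_i,a_i)\in\operatorname{gra}A_i$ satisfy*
$$
\Big\|\sum_ia_i\Big\|+\max_i\|p_i-p_1\|\le\frac cn\,\|\xi_0-\xi(\omega)\| .
$$

*Proof.* Write $q(p,a)=\langle p,a\rangle$ and $R=\|\xi_0-\xi(\omega)\|$. All constants below are independent of $n$. Leave iteration $0$ uncorrected, and let $g_0^i$ be its designated points.

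Let $(\bar p_i,\bar a_i)$ be the means of the designated points of iterations $1,\dots,n$. On linear instances these means have norm at most $c\|\xi_1\|$. By telescoping, $\sum_i\bar a_i$ and $\bar p_i-\bar p_1$ have norm at most $c\|\xi_1\|/n$. Hence
$$
Q:=n\sum_i\langle\bar p_i,\bar a_i\rangle=n\Big\langle\bar p_1,\sum_i\bar a_i\Big\rangle+n\sum_i\langle\bar p_i-\bar p_1,\bar a_i\rangle\le c\|\xi_1\|^2 .
$$
We have $Q=\sum_iq[\frac1n\mathbf e_i\mathbf e_i^\top,\mathbf g^i]$, where $\mathbf e_i$ is the indicator vector of the designated steps. Apply Proposition 4.1 and absorb $Q$ into the matrices $W_i$. For all formal runs,
$$
\sum_i\big(q[W_i,\mathbf g^i]+q_i'[W_i',\mathbf h^i]\big)\le c\|\xi_1\|^2,\qquad \tau_i:=\mathbf 1^\top W_i\mathbf 1>n. \tag{4.4}
$$
Perturb and factor $W_i$ as in Theorem 4.2, with row sums $s_k\neq0$ and normalized factor $D^i$. Then $\sum_ks_k^2=\tau_i$.

For $i\neq j$, apply (4.4) to the stationary run of a tuple with $v_i=-v_j=\pm x$ and all other $v$'s zero. This gives $|\tau_i-\tau_j|\le c$. Thus $\tau=1+\max_i\tau_i$ and $\delta_i=\tau-\tau_i$ satisfy $1\le\delta_i\le c$.

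Define $D$ by requiring the successive points computed on $A_i$ to be the running weighted means of the list
$$
g_0^i,\ (D^i\tilde{\mathbf g}^i)_1,\ (D^i\tilde{\mathbf g}^i)_2,\dots\qquad\text{with weights}\qquad\delta_i,\ s_1^2,\ s_2^2,\dots
$$
This matrix is lower triangular, with nonzero diagonal and row sums one. Define $E$ from $W_i'$ as in Theorem 4.2.

Apply (4.4) to the deviation from an arbitrary $\omega'=(x',v')\in\Omega$, and add $\sum_i\delta_iq(g_0^i-\omega'^i)$ to both sides. Consecutive running means lie in $\operatorname{gra}A_i$. Therefore Lemma 3.3, monotonicity and Lemma 3.1 give
$$
\tau\sum_i\langle p_i-x',a_i-v_i'\rangle\le c\,(R+\|\omega'-\omega\|)^2 .
$$
Recall that $\langle p_i-x,a_i-v_i\rangle\geq0$. The choice $\omega'=(x-b,v)$ yields $\tau\langle b,\sum_ia_i\rangle\le c(R+\|b\|)^2$. Changing only $v_i'=v_i-b$ and $v_1'=v_1+b$ yields the same bound for $\tau\langle b,p_i-p_1\rangle$. Optimizing over $b\in\mathcal H$ and using $\tau>n$ completes the proof. ∎

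## 5. Particular Cases

We return to the inclusion $0\in Ax+Cx$, where $A$ is maximally monotone, $C$ is $\mu$-cocoercive, and $\operatorname{zer}(A+C)\neq\varnothing$. Let $\gamma>0$, and let $T_n=\gamma M_n-\mathrm{Id}$ be $\zeta$-Lipschitz with $\zeta<1$. Write
$$
q_A(p,a)=\langle p,a\rangle,\qquad q_C(p,a)=\langle p,a\rangle-\mu\|a\|^2 .
$$
By monotonicity of $A$ and cocoercivity of $C$, the operator $C$ takes a single value $c^*$ on $\operatorname{zer}(A+C)$.

### 5.1. NFBM with any number of inertial terms

Let $\alpha(w)=\sum_{j\geq1}\alpha_jw^j$, $\beta(w)$ and $\theta(w)$ be real polynomials vanishing at $0$. With $\Delta_n=x_n-x_{n-1}$, consider
$$
\left\lfloor\begin{aligned}
&y_n=x_n+\textstyle\sum_j\alpha_j\Delta_{n+1-j},\qquad z_n=x_n+\sum_j\beta_j\Delta_{n+1-j},\\
&x_{n+1}=(M_n+A)^{-1}\Big(M_ny_n-Cz_n+\gamma^{-1}\big(u_n+\textstyle\sum_j\theta_j\Delta_{n+1-j}\big)\Big),\\
&u_{n+1}=T_nx_{n+1}-T_ny_n .
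\end{aligned}\right. \tag{5.1}
$$
Polynomials of degree one give the double-inertial algorithm of [RV]. Define
$$
P=(1-w)(1-\alpha-\theta),\qquad Y=(1-w)(1-\alpha),\qquad Z=w+(1-w)\beta,
$$
$$
\psi=\operatorname{Re}P-\zeta\,|1-w|\,|Y|-\frac{\gamma}{2\mu}\big(|Z|-\operatorname{Re}Z\big).
$$

**Theorem 5.1.**

1. *Let $A$ range over the $\sigma$-strongly monotone operators, with $\sigma\geq0$. A number $\lambda\neq0$ is an eigenvalue of some linear instance of (5.1) if and only if $\gamma\sigma+\psi(1/\lambda)\le0$. If $\gamma\sigma+\psi>0$ on $|w|\le1/\rho$, a stationary correction attains the rate $\rho$ on all instances.*
2. *If $\psi<0$ somewhere on the unit circle, then (5.1) has an unbounded orbit on a linear instance in $\mathbb R^2$, under every correction.*
3. *If $\psi\geq\epsilon|1-w|^2$ on the unit circle for some $\epsilon>0$, there is a stationary correction with finite memory under which $(x_n)$ converges weakly to a zero of $A+C$, on every instance.*

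*Proof.* Let $w$ also denote the backward shift of sequences. With $a_n\in Ax_n$ and $c_{n+1}=Cz_n$, the recurrence reads
$$
Px+\gamma a+\gamma c+(1-w)u=0. \tag{5.2}
$$
The graph points of $C$ are $(Zx,c)$, and the pairs $h$ of the warped steps are $(Yx,u)$.

*(1) and (2).* Put $w=1/\lambda$. An eigenvector gives a complex unit vector $x$, and $(x,a)$ in the complexified graph of $A$, such that
$$
Px+\gamma a+\gamma ZCx+(1-w)YTx=0 .
$$
We have $\operatorname{Re}\langle a,x\rangle\geq\sigma$, $|\langle Tx,x\rangle|\le\zeta$ and $|\langle Cx,x\rangle-\frac1{2\mu}|\le\frac1{2\mu}$. Pairing the equation with $x$ gives $\gamma\sigma+\psi(w)\le0$.

Conversely, suppose this inequality holds. On $\mathbb C=\mathbb R^2$, choose scalars $T$ and $C$ in these discs minimizing $\operatorname{Re}(\gamma ZC+(1-w)YT)$. The scalar $A$ that solves the equation then has $\operatorname{Re}A\geq\sigma$. The remaining claims follow from the continuity of $\psi$, Theorem 4.5 and Remark 2.5.

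*(3) Choice of the correction.* Put $\nu=|1-w|^2$ on the unit circle, and let $\delta>0$. There are positive even trigonometric polynomials $\varphi,\chi$ such that
$$
|Z|\le1/\varphi\le|Z|+\delta\nu,\qquad 2\zeta|1-\alpha|\le1/\chi\le2\zeta|1-\alpha|+\delta .
$$
For $\chi$ this is the Weierstrass theorem. For $\varphi$, put $\varphi_0=(|Z|+\delta\nu/2)^{-1}$. The function $(\varphi_0-1)/\nu$ is continuous, because $\nu$ divides $|Z|^2-1$. Approximate it uniformly by an even trigonometric polynomial $\varphi_1$, and set $\varphi=1+\nu\varphi_1$.

Factor $\varphi=|D|^2$ and $\chi=\chi_0|E|^2$, where $\chi_0>0$ and $D,E$ are real polynomials without zeros in the closed disc, with $D(1)=E(0)=1$. Correct the steps on $C$ by $D$ and the pairs $h$ of the warped steps by $E$. Leave the graph points of $A$ unchanged. Then (5.2) holds with $\tilde c,\tilde u$ in place of $c,u$.

*An energy estimate.* For $|w|=1$ and complex vectors satisfying (5.2), completing squares in $c$ and $u$ gives
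$$
\begin{aligned}
&\gamma\operatorname{Re}\langle x,a\rangle+\gamma\varphi\big(\operatorname{Re}\langle Zx,c\rangle-\mu\|c\|^2\big)+\chi\big(\zeta^2\|Yx\|^2-\|u\|^2\big)\\
&\qquad\le\Big(-\operatorname{Re}P+\frac{\gamma|\varphi Z-1|^2}{4\mu\varphi}+\frac{\nu}{4\chi}+\chi\zeta^2|Y|^2\Big)\|x\|^2\\
&\qquad\le\Big(-\psi+\frac{\delta\nu}4\big(1+\tfrac\gamma\mu\big)\Big)\|x\|^2\le-\frac\epsilon2\,\nu\,\|x\|^2,
\end{aligned} \tag{5.3}
$$
provided $\delta$ is small enough.

Fix $x^*\in\operatorname{zer}(A+C)$ and a large $J$. After $x_J$ is computed, replace $A$ by the normal cone to $\{x^*\}$, $C$ by the constant $c^*$, and $T_n$ by $0$. Then $x_n=x^*$ for $n>J$, while $\tilde c_n-c^*$ and $\tilde u_n$ decay geometrically. Extend $x-x^*$, $\tilde c-c^*$ and $\tilde u$ by zero to the left, and define $a+c^*$ at all indices by (5.2).

Apply (5.3) to the Fourier transforms. By Parseval's identity, the left side becomes a sum over $n$. Apart from finitely many initial terms, which do not depend on $J$, its summands are the nonnegative quantities
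$$
\gamma q_A(x_n-x^*,a_n+c^*),\qquad\gamma q_C\big((DZx)_n-x^*,(D\tilde c)_n-c^*\big) \tag{5.4}
$$
and $\chi_0(\zeta^2\|(EYx)_n\|^2-\|(E\tilde u)_n\|^2)$. The right side is $-\epsilon/2$ times the sum of the squared increments of $x$, including the jump from $x_J$ to $x^*$.

Since $J$ is arbitrary, the original sequence $(x_n)$ is bounded, $\sum_n\|\Delta_n\|^2<\infty$, and both sequences in (5.4) are summable.

*Convergence.* The series $1/D$ and $1/E$ have summable coefficients, and $D(1)=Z(1)=1$. As $\Delta_n\to0$ and $C$ is Lipschitz, we obtain $\tilde u_n\to0$ and $\tilde c_n-Cx_n\to0$. By (5.2), $a_n+Cx_n\to0$. Since $A+C$ is maximally monotone, every weak cluster point of $(x_n)$ is a zero of $A+C$.

Let $b$ be the difference of two cluster points. Subtracting the corresponding sequences (5.4) shows that $\langle a_n+c^*,b\rangle$ and $\langle(D\tilde c)_n-c^*,b\rangle$ are absolutely summable. Hence so is $\langle\tilde c_n-c^*,b\rangle$. With $\pi=1-\alpha-\theta$, equation (5.2) shows that $\langle(\pi x)_n+\tilde u_n,b\rangle$ converges. Thus $\pi(1)\langle x_n,b\rangle$ converges.

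Finally, $\operatorname{Re}P\geq0$ on the disc and $P(0)=1$. Harnack's inequality gives $P(r)\geq(1-r)/(1+r)$ for $r\in[0,1[$, so $\pi(1)\geq1/2$. Therefore $\langle x_n,b\rangle$ converges, which forces $b=0$. ∎

Without inertia, $\psi=\frac12|1-w|^2\big(1-2\zeta-\frac\gamma{2\mu}\big)$ on the unit circle. This recovers the condition $2\zeta+\gamma/(2\mu)<1$ of [MBG].

### 5.2. Inertia at the full step-size

Apply to NFBM the correction in which the computed graph points are the running means of the points with tildes, and $E$ is diagonal. The momentum term cancels. With $x_{-1}=x_0$, the result is
$$
\left\lfloor\begin{aligned}
&y_n=x_n+\tfrac{n-1}{n+1}(x_n-x_{n-1}),\qquad z_n=\tfrac{x_0+nx_n}{n+1},\\
&x_{n+1}=(M_n+A)^{-1}\big(M_ny_n-Cz_n+(z_n-y_n)/\gamma\big).
\end{aligned}\right. \tag{5.5}
$$

**Theorem 5.2.** *Suppose that $\eta:=1-2\zeta-\gamma/(2\mu)\geq0$. Let $x^*$ be the projection of $x_0$ onto $\operatorname{zer}(A+C)$. Then (5.5) satisfies*
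$$
(\forall n\geq1)\qquad\operatorname{dist}\big(0,(A+C)x_n\big)\le\frac{2\|x_0-x^*\|}{\gamma\,n}.
$$
*If $\eta>0$, then $x_n\to x^*$ strongly.*

*Proof.* For $n\geq1$, put $c_n=Cz_{n-1}$ and $u_n=T_{n-1}x_n-T_{n-1}y_{n-1}$. There is $a_n\in Ax_n$ such that
$$
x_n+\gamma(a_n+c_n)+u_n=z_{n-1}. \tag{5.6}
$$
Define $\tilde x_n=nx_n-(n-1)x_{n-1}$, and define $\tilde a_n,\tilde c_n$ in the same way. Set $\tilde u_n=nu_n$, $d_n=\tilde x_n-\tilde x_{n-1}$ and $s_n=\tilde x_n+\tilde u_n$, with $\tilde x_0=x_0$ and $\tilde u_0=d_0=0$.

The points $(x_n,a_n)$ and $(z_{n-1},c_n)$ are the means of $(\tilde x_k,\tilde a_k)$ and $(\tilde x_{k-1},\tilde c_k)$ over $1\le k\le n$. Moreover $d_n=n(x_n-y_{n-1})$, so $\|\tilde u_n\|\le\zeta\|d_n\|$. By (5.6),
$$
s_n=x_0-\gamma n(a_n+c_n),\qquad s_{n-1}-s_n=\gamma(\tilde a_n+\tilde c_n).
$$
Consequently,
$$
\begin{aligned}
&2\gamma\big[q_A(\tilde x_k-x^*,\tilde a_k+c^*)+q_C(\tilde x_{k-1}-x^*,\tilde c_k-c^*)\big]\\
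&\quad=2\langle s_{k-1}-s_k,\tilde x_k-x^*\rangle-2\gamma\langle d_k,\tilde c_k-c^*\rangle-2\gamma\mu\|\tilde c_k-c^*\|^2\\
&\quad\le\|s_{k-1}-x^*\|^2-\|s_k-x^*\|^2+\|\tilde u_k\|^2-\|d_k-\tilde u_{k-1}\|^2+\tfrac\gamma{2\mu}\|d_k\|^2 .
\end{aligned}
$$
This is the estimate used in [MBG, Lemma 3.1]. Here the left sides need not be nonnegative, but their sum over $k\le n$ is, by Lemma 3.3. Using $2\langle d_k,\tilde u_{k-1}\rangle\le\zeta(\|d_k\|^2+\|d_{k-1}\|^2)$ and $\zeta\le1/2$, we obtain
$$
\|s_n-x^*\|^2+\tfrac\zeta2\|d_n\|^2+\eta\sum_{k=1}^n\|d_k\|^2\le\|x_0-x^*\|^2. \tag{5.7}
$$

Put $t=s_n-x_0$ and $b=\gamma n(Cx_n-c_n)$, so that $\gamma n(a_n+Cx_n)=b-t$. Since $n(x_n-z_{n-1})=t-\tilde u_n$, cocoercivity gives
$$
2\langle b,t-\tilde u_n\rangle\geq\tfrac{2\mu}\gamma\|b\|^2\geq(1+2\zeta)\|b\|^2 .
$$
Hence, by (5.7) and $\|t\|^2\le2\|s_n-x^*\|^2+2\|x_0-x^*\|^2$,
$$
\|b-t\|^2\le\|t\|^2-2\zeta\|b\|^2+2\zeta\|b\|\|d_n\|\le\|t\|^2+\tfrac\zeta2\|d_n\|^2\le4\|x_0-x^*\|^2 .
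$$
This proves the residual bound.

If $\eta>0$, then (5.7) gives $\tilde u_n\to0$. Let $(x_n')$ be generated by (5.5) with $T_n=0$. This is Halpern's iteration for the nonexpansive map $J_{\gamma A}(\mathrm{Id}-\gamma C)$, so $x_n'\to x^*$ by [Wi]. From (5.6),
$$
n\|x_n-x_n'\|\le(n-1)\|x_{n-1}-x_{n-1}'\|+\|\tilde u_n\| .
$$
Thus $\|x_n-x_n'\|\le\frac1n\sum_{k\le n}\|\tilde u_k\|\to0$. ∎

### 5.3. Forward-half-reflected-backward

Let $A=\tilde A+B$ with $B$ being $L$-Lipschitz, and take $M_n=\mathrm{Id}/\gamma-B$. Then (5.5) becomes
$$
x_{n+1}=J_{\gamma\tilde A}\big(z_n-\gamma Cz_n-\gamma By_n\big),
$$
which evaluates each operator once. At the limiting step-size $\gamma=2\mu/(1+4\mu L)$ of FHRB, the residual is at most $(4L+1/\mu)\|x_0-x^*\|/n$. For $C=0$, related accelerated reflected methods appear in [CZ, BNZ, LSWZZ].

**Remark 5.3.** The constant $4L+1/\mu$ is optimal among methods that evaluate $B$ and $C$ in simultaneous rounds, with linear combinations and resolvents of $\tilde A$ in between. In $\mathbb R^{n+1}$, let $U$ be the forward shift, and let $e,f$ be the first and last basis vectors. Put $\Lambda=4L+1/\mu$ and
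$$
B=-LU,\quad\tilde A=L(U^\top+ee^\top+2ef^\top+ff^\top),\quad Cx=\tfrac1{2\mu}(I-U+ef^\top)x-\Lambda e .
$$
The symmetric part of $\tilde A+B$ is $L(e+f)(e+f)^\top$. The map $C$ is $\mu$-cocoercive, because $U-ef^\top$ is orthogonal. The linear part $G$ of the sum satisfies $G\mathbf 1=\Lambda e$ and $G^\top\mathbf 1=\Lambda f$, so $\mathbf 1$ is a solution.

Start from $x_0=0$. Since $\tilde A$ is upper triangular, each round reaches at most one new coordinate. After $n$ rounds $\langle x,f\rangle=0$, and so $\langle G(x-\mathbf 1),\mathbf 1\rangle=-\Lambda$. The residual is therefore at least $\Lambda\|x_0-\mathbf 1\|/(n+1)$.

## 6. Conclusions

Once suitable inertial and momentum terms are allowed, the worst-case error of a splitting method with prescribed coefficients is determined by finite-dimensional linear problems. Neither nonlinear operators nor variable nonlinear kernels make it larger. For NFBM, this gives a scalar test for the parameters, and a variant whose inertia tends to one with no reduction of the step-size.

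The general corrections are not given in closed form, and their memory may grow as the permitted loss tends to zero. They evaluate the kernel at two points per warped step, as the inertial algorithms of [RV] do. The correction in Theorem 4.7 depends on the horizon, and that theorem excludes forward steps, for which we proved an $O(1/n)$ residual only in Theorem 5.2. We do not treat coefficients chosen adaptively, or classes defined by two inequalities on the same operator, such as operators that are both monotone and Lipschitz.
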